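\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,geometry,hyperref}

\newcommand{\spara}[1]{\smallskip\noindent{\bf #1}}
\newcommand{\vol}{\mathrm{vol}_3}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tect}{{\sc Tectonic}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{How many triangles force a community?\\ A sharp threshold for sparse regular triangle expanders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tsourakakis, Pachocki and Mitzenmacher introduced triangle expanders, which have no cut of small triangle conductance. They also proposed the clustering heuristic \tect, which deletes an edge $uv$ that lies in fewer than $\theta(\deg u+\deg v)$ triangles. We prove that regular triangle expanders of degree $d=o(n)$ that lose no edge exist if and only if $\theta<3/10$. Below this threshold the degree can be constant. From $3/10$ on, every connected regular graph that loses no edge lies within bounded distance of a shortest path or an isometric cycle, and its triangle conductance is $\Theta(d/n)$. The threshold is robust. If a fixed $\theta>3/10$ deletes a fraction $\epsilon\le1/2$ of the edges of a regular graph, then some cut has triangle conductance $O(\epsilon+d/n)$. Below the threshold we prove an Alon--Boppana bound for the triangle random walk on sparse regular graphs, which is asymptotically attained at two infinite sequences of values of $\theta$. In particular, the best possible spectral gap drops from $3(3-2\sqrt2)/17$ to $0$ at $\theta=3/10$.
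\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper starts from one question: {\em how many triangles must each edge of a sparse graph lie in before the graph is forced to have a community?} Tsourakakis, Pachocki and Mitzenmacher \cite{tpm} supply the notions needed to make it precise. Their {\em triangle expanders} are the graphs in which every cut splits a constant share of the triangles on its smaller side. Their heuristic \tect\ gives an edge $uv$ that lies in $t(u,v)$ triangles the weight
\[
\frac{t(u,v)}{\deg u+\deg v}\in[0,\tfrac12),
\]
deletes the edges of weight below a threshold $\theta$, and returns the connected components. We call a graph {\em $\theta$-stable} if no edge is deleted.

The triangle expanders of \cite{tpm} are random graphs with about $n^{5/3}\log n$ edges. All their edge weights tend to $0$, and the authors ask for sparser examples. We determine how far a regular triangle expander can be improved in both respects at once, so that it is sparse and all its edges have large weight.

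\spara{Remark.} Triangle expanders of constant degree are already available, for example from Chapman, Linial and Peled \cite{clp}. The graphs that attain their eigenvalue bound have edge weights approaching $1/4$. In the other direction, a theorem of Salez \cite{salez} excludes regular examples of bounded degree with weights at least $1/3$. We locate the threshold between these two values, and we need no bound on the degree other than $d=o(n)$.

\spara{Contributions.} We prove the following.
\begin{itemize}
\item Sparse regular $\theta$-stable triangle expanders exist exactly when $\theta<3/10$. A connected $d$-regular $3/10$-stable graph has triangle conductance $\Theta(d/n)$, and on such graphs the spectral algorithm of \cite{bgl,tpm} is a constant-factor approximation (Theorem~\ref{thm:threshold}).

\item The obstruction is geometric and needs no regularity. Suppose that adjacent vertices of a connected graph always share more than $3/5$ of each of their closed neighborhoods. Then the graph lies within bounded distance of a shortest path or an isometric cycle. The constant $3/5$ is best possible (Theorem~\ref{thm:structure}).

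\item The threshold tolerates exceptional edges. Suppose that \tect\ with a fixed $\theta>3/10$ deletes a small fraction $\epsilon>0$ of the edges of a $d$-regular graph. Then removing an $O(\epsilon)$ fraction of the edges leaves pieces of size $O(d/\epsilon)$ (Theorem~\ref{thm:robust}).

\item For every $\theta$ we bound the spectral gap of the triangle random walk on sparse regular $\theta$-stable graphs. The bound is asymptotically attained at $\theta=1/(2k)$ for $k\ge2$ and at $\theta=k/(4k-2)$ for $k\ge3$. It shows that the transition at $3/10$ is discontinuous, and gives the exact size of the jump (Theorem~\ref{thm:gap}).
\end{itemize}

An example explains the constant. In the line graph of a triangle-free cubic expander, closed neighborhoods have five vertices and adjacent vertices share three of them. Replacing each vertex by a large clique gives a triangle expander with edge weights at least $3/10-o(1)$. Conversely, suppose that adjacent vertices share more than $3/5$ of their neighborhoods. Then vertices at distance two share more than $1/5$. If shortest paths forked at a vertex, its neighborhood would need disjoint room for the way back and for both ways forward. This is impossible, because $\frac35+\frac15+\frac15=1$.

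\spara{Roadmap.} Section~\ref{sec:related} reviews earlier work and states the two theorems that we use from it. Section~\ref{sec:results} states our results, and Section~\ref{sec:proofs} proves them.

\spara{Notation.} A graph $G(V,E)$ is finite and simple, and $n=|V|$. We write $N(v)$ for the set of neighbors of $v$, and $N[v]=N(v)\cup\{v\}$. The set of vertices within distance $r$ of a vertex or set $X$ is $B(X,r)$. The numbers of triangles containing a vertex $v$ and an edge $e=uv$ are $t(v)$ and $t(e)=t(u,v)$. For $S\subseteq V$, let $t(S:\bar S)$ count the triangles that meet both $S$ and $\bar S$, and let $\vol(S)=\sum_{v\in S}t(v)$. We put
\[
\theta(G)=\min_{uv\in E}\frac{t(u,v)}{\deg u+\deg v},
\]
so $G$ is $\theta$-stable when $\theta(G)\ge\theta$. A sequence of regular graphs is {\em sparse} if its degrees satisfy $d=o(n)$. Implied constants are absolute unless we say otherwise.

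\section{Related Work}
\label{sec:related}

\spara{Triangle conductance.} Benson, Gleich and Leskovec \cite{bgl} and the authors of \cite{tpm} independently defined
\[
\phi_3(S)=\frac{t(S:\bar S)}{\vol(S)},\qquad
\phi_3(G)=\min_S\frac{t(S:\bar S)}{\min(\vol(S),\vol(\bar S))}.
\]
Let $H$ be $G$ with weight $t(e)$ on each edge $e$. The random walk on $H$ is the triangle random walk. Its spectral gap is the second smallest eigenvalue of the normalized Laplacian of $H$,
\begin{equation}\label{eq:rayleigh}
\lambda_2(H)=\min_{x\text{ nonconstant}}\ \frac{\sum_{uv\in E}t(u,v)(x_u-x_v)^2}{\min_{c\in\mathbb R}\sum_v 2t(v)(x_v-c)^2}.
\end{equation}

\begin{theorem}[Triangle Cheeger inequality \cite{bgl,tpm}]\label{thm:cheeger}
If $G$ is connected and each edge lies in a triangle, then $\lambda_2(H)/2\le\phi_3(G)\le\sqrt{2\lambda_2(H)}$. The spectral sweep algorithm on $H$ finds a cut of triangle conductance at most $\sqrt{2\lambda_2(H)}$.
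\end{theorem}

\begin{definition}[Triangle expanders \cite{tpm}]
A sequence of graphs consists of triangle expanders if there is $c>0$ such that, in each of them, $\phi_3(S)\ge c$ for all $S$ with $1\le|S|\le n/2$.
\end{definition}

Triangle spectral clustering has been analyzed in block models by Paul, Milenkovic and Chen \cite{pmc}. Our results assume no random model.

\spara{Triangles and communities.} Gleich and Seshadhri \cite{gs} average over vertex neighborhoods to bound edge conductance in terms of the clustering coefficient. We use their averaging for the easier range of Theorem~\ref{thm:gap}. Gupta, Roughgarden and Seshadhri \cite{grs} show that a triangle-dense graph has disjoint dense clusters that hold a constant fraction of its triangles. At a fixed triangle density, neither result yields conductance tending to $0$. Setting aside the vertices that lose many edges to a similarity test, as we do for Theorem~\ref{thm:robust}, is a device used in correlation clustering by Cohen-Addad et al.\ \cite{ca}.

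\spara{Graphs with many triangles on each edge.} Consider a $d$-regular graph in which every edge lies in exactly $b$ triangles. Chapman, Linial and Peled \cite{clp} prove that its second adjacency eigenvalue is at least $b+2\sqrt{d-b-1}-o(1)$. They show that collinearity graphs of Ramanujan incidence graphs attain this. For $b=2\theta d$ and large $d$, their result bounds the spectral gap by about $1-2\theta$. So the range $\theta\le1/4$ of Theorem~\ref{thm:gap} extends their bound to unequal triangle counts, and Lemma~\ref{lem:construct}(ii) is a version of their construction. For $\theta>1/4$ our bound is smaller.

The inequality in Lemma~\ref{lem:overlap} is classical for these edge-regular graphs \cite{bcn}. Their structure for $b\ge 2d/3-2$ is described by Belousov and Makhnev \cite{bm}. The same ratio $2/3$ arises from curvature. If $t(e)\ge2d/3$ for every edge, then the uniform measures on adjacent closed neighborhoods differ on at most a third of their mass, and that mass moves a distance of at most $3$. So the Ollivier curvature is nonnegative, and Salez \cite{salez} proved that this is impossible in bounded-degree expanders. Georgakopoulos and Papasoglu \cite{gp} characterize the graphs that are coarsely paths or cycles by an excluded fat $K_{1,3}$ minor. Theorem~\ref{thm:structure} derives this shape directly from triangle counts.

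\spara{Ramanujan graphs.} Test functions that are constant on breadth-first layers go back to Nilli's proof of the Alon--Boppana bound \cite{nilli}. Our constructions use the following result.

\begin{theorem}[Marcus, Spielman and Srivastava {\cite[Theorems 5.3 and 5.5]{mss}}]\label{thm:mss}
Every connected $(a,b)$-biregular bipartite graph with $a,b\ge2$ has a $2$-lift whose new adjacency eigenvalues have absolute value at most $\sqrt{a-1}+\sqrt{b-1}$. In particular, for each $k\ge3$ there are arbitrarily large $k$-regular bipartite graphs with second largest adjacency eigenvalue at most $2\sqrt{k-1}$.
\end{theorem}

\section{Results}
\label{sec:results}

\subsection{The threshold}

\begin{theorem}\label{thm:threshold}
\begin{enumerate}
\item[(i)] For every $\theta<3/10$ there is a constant $d$ and an infinite sequence of $d$-regular $\theta$-stable triangle expanders.
\item[(ii)] Every connected $d$-regular graph with $\theta(G)\ge3/10$ satisfies
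\[
\phi_3(G)=\Theta(d/n)\qquad\text{and}\qquad\lambda_2(H)=\Theta(d^2/n^2).
\]
In particular, the spectral sweep algorithm finds a cut of triangle conductance $O(\phi_3(G))$.
\end{enumerate}
Hence sparse regular $\theta$-stable triangle expanders exist if and only if $\theta<3/10$.
\end{theorem}

A long cycle with each vertex replaced by a large clique satisfies the hypothesis of (ii). The next theorem says that all examples look like paths or cycles at large scale. A cycle is {\em isometric} if distances along it agree with distances in $G$.

\begin{theorem}\label{thm:structure}
Let $G$ be a connected graph, not necessarily regular, in which every edge $uv$ satisfies
\begin{equation}\label{eq:three-fifths}
|N[u]\cap N[v]|>\tfrac35\max(|N[u]|,|N[v]|).
\end{equation}
Then $G$ has diameter less than $30$, or $V=B(P,4)$ for a shortest path $P$, or $V=B(C,2)$ for an isometric cycle $C$.
\end{theorem}

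The left side of \eqref{eq:three-fifths} is $t(u,v)+2$. So the hypothesis holds whenever $t(u,v)\ge\frac35\max(\deg u,\deg v)$ for all edges. Equality cannot be allowed in \eqref{eq:three-fifths}. It holds in the line graph of a bipartite cubic expander, where degrees are bounded and shortest paths and isometric cycles have only $O(\log n)$ vertices.

\spara{The role of regularity.} The maximum in \eqref{eq:three-fifths} cannot be replaced by the average, which is the normalization \tect\ uses. Take a cubic expander. Replace each vertex by a clique of size $m$, and each edge by one vertex joined to both cliques. These graphs are expanders of bounded degree with every edge in a triangle, so they are triangle expanders. They have $\theta(G)=(m-1)/(3m+2)$, which exceeds $3/10$ for large $m$. So Theorem~\ref{thm:threshold}(ii) needs an assumption on the degrees.

\subsection{When few edges are deleted}

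Stability is a condition on every edge. The threshold is the same if we impose it only on most edges.

\begin{theorem}\label{thm:robust}
Let $0<\eta<1/5$ and $0\le\epsilon\le1/2$. Suppose that \tect\ with $\theta=3/10+\eta$ deletes at most an $\epsilon$ fraction of the edges of a $d$-regular graph, where $d\ge1$.
\begin{enumerate}
\item[(i)] For every integer $L\ge1$ there is a partition of $V$ into parts of size at most $5L(d+1)$, such that the fraction of edges between different parts is $O(\epsilon/\eta^2+1/L)$.
\item[(ii)] Some set $S$ with $|S|\le n/2$ has $\phi_3(S)=O(\epsilon/\eta^2+d/n)$.
\end{enumerate}
\end{theorem}

So on any sparse sequence of regular triangle expanders, a fixed threshold above $3/10$ deletes a fraction of the edges that is bounded away from $0$. A threshold below $3/10$ may delete none.

\subsection{The best spectral gap}

Let $\Lambda(\theta)$ be the supremum of $\limsup_j\lambda_2(H_j)$ over all sparse sequences of connected regular graphs $G_j$ with $\liminf_j\theta(G_j)\ge\theta$. Define
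\[
\Psi(\theta)=
\begin{cases}
1-2\theta, & 0<\theta\le\frac14,\\[4pt]
\dfrac{2\theta\,\big(\sqrt{1-2\theta}-\sqrt{4\theta-1}\,\big)^2}{1-2(1-2\theta)^2}, & \frac14<\theta\le\frac3{10},\\[10pt]
0, & \frac3{10}<\theta\le\frac12.
\end{cases}
\]
This function is continuous on $(0,3/10]$.

\begin{theorem}\label{thm:gap}
We have $\Lambda(\theta)\le\Psi(\theta)$ for $0<\theta\le1/2$. Equality holds at the following points:
\[
\Lambda\Big(\frac1{2k}\Big)=1-\frac1k\quad(k\ge2),\qquad
\Lambda\Big(\frac k{4k-2}\Big)=\frac{k\,(k-2\sqrt{k-1})}{2k^2-1}\quad(k\ge3).
\]
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|c|c|}\hline
$\theta$ & $1/16$ & $1/4$ & $5/18$ & $2/7$ & $3/10$ & $0.31$\\ \hline
$1-2\theta$ & 0.875 & 0.5 & 0.444 & 0.429 & 0.4 & 0.38\\ \hline
$\Lambda(\theta)$ & 0.875 & 0.5 & 0.102 & 0.069 & 0.030 & 0\\ \hline
\end{tabular}
\caption{\label{tab:gap}The optimal gap $\Lambda(\theta)$, rounded, and the large-degree form $1-2\theta$ of the bound in \cite{clp}.}
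\end{table}

Table~\ref{tab:gap} lists some values. The case $k=3$ of the second sequence gives the jump $\Lambda(3/10)=3(3-2\sqrt2)/17$. For the threshold $\theta=0.06$ recommended in \cite{tpm}, the theorem gives $0.875\le\Lambda(0.06)\le0.88$.

\section{Proofs}
\label{sec:proofs}

\subsection{Preliminaries}

We first isolate the local property that prevents shortest paths from forking.

\begin{definition}[Unbranched vertices]
A vertex $x$ of a graph $\Gamma$ is {\em unbranched} if the following holds. Whenever $g$ is a neighbor of $x$, and $z,z'\in B(x,2)$ are both at distance at least $3$ from $g$, the vertices $x,z,z'$ have a common neighbor.
\end{definition}

In this situation $z$ and $z'$ are at distance exactly $2$ from $x$. So any element of $N[x]\cap N[z]\cap N[z']$ is a common neighbor. We say that an edge $uv$ has {\em overlap} at least $\kappa$ if $|N[u]\cap N[v]|\ge\kappa\max(|N[u]|,|N[v]|)$.

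\begin{lemma}\label{lem:overlap}
If the edges $xy$ and $yz$ have overlap at least $\kappa\ge1/2$, then
\[
|N[x]\cap N[z]|\ge(2\kappa-1)|N[x]|.
\]
If every edge satisfies \eqref{eq:three-fifths}, then every vertex is unbranched.
\end{lemma}

\noindent{\em Proof.} Put $M=\max(|N[x]|,|N[y]|)$. Then
\[
|N[x]\cap N[z]|\ge|N[x]\cap N[y]|-|N[y]\setminus N[z]|\ge\kappa M-(1-\kappa)M .
\]
Under \eqref{eq:three-fifths}, all edges have overlap at least some $\kappa>3/5$. Given $x,g,z,z'$ as in the definition, intersect each of $N[g]$, $N[z]$ and $N[z']$ with $N[x]$. The three sizes add up to at least $(5\kappa-2)|N[x]|>|N[x]|$. The first set is disjoint from the other two, so those two meet. \done

The next two lemmas draw the geometric consequences. Let $Z$ be a set that meets every component of $\Gamma$. The {\em level} of $v$ is $\dist(v,Z)$, and its {\em parents} are its neighbors one level lower. A {\em ray} is a path $p_0,\dots,p_\ell$ with $p_i$ at level $i$. Every ray is a shortest path.

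\begin{lemma}\label{lem:rays}
Suppose that every vertex outside $Z$ is unbranched. Then there is a family of rays, each of length at least $2$, with the following properties.
\begin{enumerate}
\item[(i)] Every vertex of level at least $2$ is within distance $2$ of one of the rays.
\item[(ii)] The parent sets of the vertices $p_i$, over all rays in the family and all $i\ge2$, are pairwise disjoint.
\end{enumerate}
\end{lemma}

\noindent{\em Proof.} While (i) fails, take a vertex of largest level for which it fails, and add a ray ending there. This process stops, and the lengths of the successive rays do not increase.

Vertices at different levels have disjoint parent sets. So suppose that $p_0,\dots,p_\ell$ was chosen before $p'_0,\dots,p'_{\ell'}$, and that $p_i$ and $p'_i$ have a common parent $x$ for some $i\ge2$. Then $x\notin Z$, and $x$ has a parent $g$. If $i<\ell'$, then $p_{i+1}$ and $p'_{i+1}$ lie in $B(x,2)$ and are three levels above $g$. As $x$ is unbranched, they have a common neighbor with $x$, and it must be at level $i$. By induction $p_{\ell'}$ and $p'_{\ell'}$ have a common parent. So $p'_{\ell'}$ was already within distance $2$ of the earlier ray, contrary to its choice. \done

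The {\em tube} of a shortest path $P$ is $B(P,2)$. An {\em exit} is a vertex of the tube that has a neighbor outside it.

\begin{lemma}\label{lem:tube}
Let $P=u_0,\dots,u_\ell$ be a shortest path with $\ell\ge5$, and let $w$ be an exit of its tube. If every vertex of $B(w,2)$ is unbranched, then $w$ is within distance $2$ of $u_0$ or $u_\ell$.
\end{lemma}

\noindent{\em Proof.} We have $\dist(w,P)=2$, and $w$ has a neighbor $w'$ with $\dist(w',P)=3$. Let $a$ and $b$ be the smallest and the largest index $i$ with $\dist(w,u_i)=2$.

Suppose that $1\le a\le\ell-3$. Apply the definition of an unbranched vertex with
\[
(x,g,z,z')=(u_a,\,u_{a-1},\,w,\,u_{a+2}).
\]
Here $\dist(u_{a-1},w)\ge3$ because $a$ is smallest. We obtain a common neighbor $y$ of $u_a$, $w$ and $u_{a+2}$. Apply the definition again with
\[
(x,g,z,z')=(y,\,u_a,\,w',\,u_{a+3}).
\]
It gives a common neighbor of $w'$ and $u_{a+3}$, which contradicts $\dist(w',P)=3$.

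So $a=0$ or $a\ge\ell-2$. By symmetry, $b=\ell$ or $b\le2$. Since $a\le b$ and $\ell\ge5$, we conclude that $a=0$ or $b=\ell$. \done

\subsection{Constructions}

\begin{lemma}\label{lem:construct}
\begin{enumerate}
\item[(i)] Let $k\ge3$ and $m\ge1$. There are arbitrarily large connected regular graphs of degree $(2k-1)m-1$, with $t(v)$ independent of $v$, such that
\[
\theta(G)=\frac{km-2}{(4k-2)m-2}\qquad\text{and}\qquad\lambda_2(H)\ge\gamma_{k,m}>0.
\]
Here $\gamma_{k,m}\to k(k-2\sqrt{k-1})/(2k^2-1)$ as $m\to\infty$.
\item[(ii)] Let $k\ge2$ and let $p>k$ be prime. There are arbitrarily large connected regular graphs of degree $k(p-1)$ such that
\[
\theta(G)\ge\frac{p-2}{2k(p-1)}\qquad\text{and}\qquad\lambda_2(H)\ge1-\frac1k-O_k(p^{-1/2}).
\]
\end{enumerate}
\end{lemma}

\noindent{\em Proof.} (i) Let $X$ be a $k$-regular bipartite graph from Theorem~\ref{thm:mss}, with vertex--edge incidence matrix $Q$. The adjacency matrices of $X$ and of its line graph $Y$ are $QQ^T-kI$ and $Q^TQ-2I$. So the combinatorial Laplacian of $Y$ has second smallest eigenvalue at least $k-2\sqrt{k-1}$.

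Form $G$ by replacing each vertex of $Y$ by a clique of size $m$, and each edge by a complete bipartite graph. An edge inside a clique lies in $(2k-1)m-2$ triangles. As $X$ has no triangles, an edge between cliques lies in $km-2$ triangles. This gives $\theta(G)$, and it shows that every vertex of $H$ has weighted degree
\[
h=(2k-2)m(km-2)+(m-1)\big((2k-1)m-2\big)=(2k^2-1)m^2+O_k(m).
\]
On functions that sum to zero on each clique, the normalized Laplacian of $H$ acts as a scalar greater than $1$. On functions that are constant on each clique, it acts as $m(km-2)/h$ times the combinatorial Laplacian of $Y$. So we may take $\gamma_{k,m}=m(km-2)(k-2\sqrt{k-1})/h$, which is less than $1$.

(ii) Consider the points of $\mathbb F_p^2$ and all lines in $k$ fixed directions. Their incidence graph is $(k,p)$-biregular and has no $4$-cycle. Let $Q$ be the point--line incidence matrix. The characters of $\mathbb F_p^2$ are eigenvectors of $QQ^T$. The trivial character has eigenvalue $kp$, and every other one has eigenvalue $p$ or $0$. Repeated use of Theorem~\ref{thm:mss} gives arbitrarily large lifts. They have no $4$-cycle, and in each of them the second largest eigenvalue of $QQ^T$ is at most $(\sqrt{k-1}+\sqrt{p-1})^2$.

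In such a lift, join two points if they lie on a common line. The resulting graph $G$ has adjacency matrix $QQ^T-kI$ and degree $k(p-1)$. So its unweighted spectral gap is positive and at least $1-1/k-O_k(p^{-1/2})$. A common neighbor of adjacent points $u,v$ lies on their line, or is the intersection of another line through $u$ with another line through $v$. Hence $p-2\le t(u,v)\le p-2+(k-1)^2$. By \eqref{eq:rayleigh}, passing to $H$ changes the gap by a factor $1+O_k(1/p)$. \done

\subsection*{Proof of Theorem~\ref{thm:threshold}}

(i) Use Lemma~\ref{lem:construct}(i) with $k=3$ and a fixed $m$ so large that $(3m-2)/(10m-2)\ge\theta$. All vertices lie in equally many triangles. So Theorem~\ref{thm:cheeger} gives $\phi_3(S)\ge\gamma_{3,m}/2$ whenever $1\le|S|\le n/2$.

(ii) Every edge has $t(e)\ge3d/5$, so \eqref{eq:three-fifths} holds and $3d^2/5\le2t(v)\le d^2$ for all $v$. By Theorem~\ref{thm:cheeger}, it suffices to prove the following two claims.

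\medskip\noindent\underline{Claim 1: $\lambda_2(H)=O(d^2/n^2)$.} Put $D=d+1$. By Lemma~\ref{lem:overlap}, every $z\in B(v,2)$ has $|N[v]\cap N[z]|>D/5$. Since $\sum_z|N[v]\cap N[z]|=D^2$, we get $|B(v,2)|\le5D$.

Apply Lemma~\ref{lem:rays} with $Z$ a single vertex. Level $1$ has $d$ vertices, and each vertex at level $2$ has more than $D/5$ parents. So there are at most four rays. A vertex at level $i\ge2$ is within distance $2$ of a ray vertex whose level is in $[i-2,i+2]$. Therefore each level has at most $4\cdot5\cdot5D=100D$ vertices.

We may assume that $r=n/(600D)\ge1$, since $\lambda_2(H)\le2$. Let $x_v$ be the level of $v$. The numerator in \eqref{eq:rayleigh} is at most $nd^2/2$. For any $c$, at most $(2r+1)100D\le n/2$ vertices have $|x_v-c|<r$. So the denominator is at least $\frac3{10}nd^2r^2$, and the claim follows.

\medskip\noindent\underline{Claim 2: $\phi_3(G)\ge3d/(50n)$.} Let $1\le|S|\le n/2$, and let $e(S:\bar S)$ be the number of edges leaving $S$. Put $s(v)=|N(v)\cap S|/d$. The values of $s$ at adjacent vertices differ by at most $2/5$.

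Suppose that $s(v)\in[0.3,0.7]$ for some $v$. The smaller of $N(v)\cap S$ and $N(v)\setminus S$ has $\alpha d$ vertices, with $\alpha\in[0.3,0.5]$. Each of them has at least $(0.6-\alpha)d$ neighbors in the other set. So $e(S:\bar S)\ge\alpha(0.6-\alpha)d^2\ge d^2/20$.

Otherwise, by connectivity, $s<0.3$ everywhere or $s>0.7$ everywhere. Counting from $S$ or from $\bar S$ respectively gives $e(S:\bar S)\ge0.7d|S|$.

In all cases $e(S:\bar S)\ge d^2|S|/(10n)$. The claim follows, because $2t(S:\bar S)\ge\frac35d\,e(S:\bar S)$ and $2\vol(S)\le d^2|S|$. \done

\subsection*{Proof of Theorem~\ref{thm:structure}}

By Lemma~\ref{lem:overlap}, every vertex is unbranched. Suppose that the diameter is $\ell\ge30$. Let $P=u_0,\dots,u_\ell$ be a shortest path, let $T$ be its tube, and measure levels from $u_0$. By Lemma~\ref{lem:tube}, every exit of $T$ lies in $X_0=B(u_0,2)$ or in $X_1=B(u_\ell,2)$. So there is no exit at levels $3$ to $27$.

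Mark the edges inside $T$ that join level $14$ to level $15$. Call a closed walk {\em essential} if it traverses marked edges an odd number of times. Consider a closed walk of length less than $20$ through a marked edge. It stays at levels $5$ to $23$, so it meets no exit and stays in $T$. It crosses between levels $14$ and $15$ an even number of times. Hence every essential walk has length at least $20$.

\medskip\noindent\underline{Case 1: there is an essential walk.} Let $C$ be a shortest one. It is an isometric cycle. Indeed, a repeated vertex or a shortcut would split it into two shorter closed walks, one of them essential.

Suppose that $V\ne B(C,2)$. Then there are adjacent vertices $w,w'$ with $\dist(w,C)=2$ and $\dist(w',C)=3$. Choose $u\in C$ at distance $2$ from $w$. The subpath of $C$ of length $10$ centered at $u$ is a shortest path, and $w$ is an exit of its tube. Both ends of this subpath are at distance at least $3$ from $w$. This contradicts Lemma~\ref{lem:tube}.

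\medskip\noindent\underline{Case 2: there is no essential walk.} Then no component of $G-T$ has neighbors in both $X_0$ and $X_1$. Otherwise we could walk from $u_0$ to $u_\ell$ through that component on unmarked edges, and return along $P$, which has exactly one marked edge.

Let $v\notin T$, and say that its component is attached to $T$ only through $X_0$. Then
\[
\ell\ge\dist(v,u_\ell)\ge\dist(v,X_0)+\ell-2 .
\]
So $\dist(v,u_0)\le4$. The case of $X_1$ is symmetric, and $V=B(P,4)$. \done

\subsection*{Proof of Theorem~\ref{thm:robust}}

Put $D=d+1$. An edge kept by \tect\ has overlap at least $3/5+2\eta$ in $G$. By Lemma~\ref{lem:overlap}, if $x$ and $z$ are joined by a path of at most two kept edges, then
\begin{equation}\label{eq:two-kept}
|N[x]\cap N[z]|\ge(1/5+4\eta)D .
\end{equation}
As in Claim 1 above, for each $x$ there are at most $5D$ such vertices $z$.

Call a vertex {\em bad} if more than $\eta D$ of its edges are deleted. There are at most $\epsilon n/\eta$ bad vertices. Let $\Gamma$ be the graph of kept edges on the vertices that are not bad. Let $U$ be the set of vertices of $\Gamma$ that are joined by kept edges to more than $\eta D$ bad vertices. From now on distances, balls and tubes refer to $\Gamma$. We write $N_\Gamma[\cdot]$ for closed neighborhoods in $\Gamma$, while $N[\cdot]$ still refers to $G$.

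\medskip\noindent\underline{Vertices outside $U$ are unbranched.} Let $x\notin U$ and $a$ be vertices of $\Gamma$. At most $2\eta D$ elements of $N[x]$ are missing from $N_\Gamma[x]$. At most $\eta D$ of the others are joined to $a$ by a deleted edge. Therefore
\begin{equation}\label{eq:loss}
|N_\Gamma[x]\cap N_\Gamma[a]|\ge|N[x]\cap N[a]|-3\eta D .
\end{equation}
Take $g,z,z'$ as in the definition of an unbranched vertex. The three sets $N_\Gamma[x]\cap N_\Gamma[a]$, for $a=g,z,z'$, have total size at least
\[
\big(\tfrac35+2\eta\big)D+2\big(\tfrac15+4\eta\big)D-9\eta D>D .
\]
The first is disjoint from the other two, so those two meet. Thus $x$ is unbranched in $\Gamma$. From \eqref{eq:two-kept} and \eqref{eq:loss} we also get:
\begin{equation}\label{eq:parents}
\text{if $x\notin U$ and $\dist(x,z)=2$, then $x$ and $z$ have at least $D/5$ common neighbors in $\Gamma$.}
\end{equation}

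\medskip\noindent\underline{Few vertices are close to $U$.} Each vertex of $B(U,1)$ reaches more than $\eta D$ bad vertices by at most two kept edges. Each bad vertex is reached in this way from at most $5D$ vertices. So $|B(U,1)|\le5\epsilon n/\eta^2$. By \eqref{eq:parents}, a vertex at distance $2$ from $U$ has at least $D/5$ neighbors in $B(U,1)$. Hence $|B(U,2)|\le30\epsilon n/\eta^2$.

\medskip\noindent\underline{The partition.} Make each bad vertex a part. Make each component of $\Gamma$ with at most $LD$ vertices a part, and remove these components from $\Gamma$. Let $Z$ consist of what remains of $U$, together with one vertex from each remaining component. There are at most $n/(LD)$ such components, so $W=B(Z,1)$ has size at most $5\epsilon n/\eta^2+n/L$.

Apply Lemma~\ref{lem:rays} to $\Gamma$ and $Z$. By \eqref{eq:parents}, each of the disjoint parent sets has size at least $D/5$. So there are at most $5|W|/D$ rays, and altogether they have at most $5n/D$ vertices of level at least $2$. Cut each ray into as few subpaths as possible with at most $L$ vertices each. The number of subpaths is
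\[
s\le\frac{15|W|}{D}+\frac{5n}{LD}.
\]
Let $T_1,\dots,T_s$ be their tubes. Each has at most $5LD$ vertices. Each also has at most $25D$ exits outside $B(U,2)$. For a subpath of length at least $5$, this follows from Lemma~\ref{lem:tube}. For a shorter one, the whole tube has at most $25D$ vertices.

Assign each vertex of $\Gamma$ to the first tube that contains it. The vertices in no tube lie in $W$, and we make each of them a part. Now consider an edge of $G$ between different parts. Either it was deleted, or one of its ends is bad, lies in $W$, or is an exit of a tube. So the number of such edges is at most
\[
\frac{\epsilon nd}2+d\Big(\frac{\epsilon n}\eta+|W|+|B(U,2)|+25Ds\Big)=O\Big(\frac\epsilon{\eta^2}+\frac1L\Big)\,nd .
\]
This proves (i).

\medskip\noindent\underline{Triangle conductance.} At least half of the edges are kept, so $\vol(V)=\sum_et(e)\ge3nd^2/20$. If $n<10D$, any single vertex in a triangle satisfies (ii). Otherwise take $L=\lfloor n/(10D)\rfloor$, so that every part has at most $n/2$ vertices. Each edge lies in fewer than $d$ triangles. Hence the sum of $t(S:\bar S)$ over all parts $S$ is $O(\epsilon/\eta^2+d/n)\,nd^2$. Comparing with $\vol(V)$ shows that some part satisfies (ii). \done

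\subsection*{Proof of Theorem~\ref{thm:gap}}

The lower bounds follow from Lemma~\ref{lem:construct}, by letting $m$ or $p$ tend to infinity and choosing the graphs so large that $d=o(n)$. Substitution shows that they equal $\Psi$ at the stated points. For $\theta>3/10$ the upper bound follows from Theorem~\ref{thm:threshold}(ii).

Since $\Psi$ is continuous on $(0,3/10]$, it remains to prove the following. For fixed $\theta\in(0,3/10]$, every sparse sequence of connected regular $\theta$-stable graphs has $\lambda_2(H)\le\Psi(\theta)+o(1)$. Put
\[
\mathcal E(x)=\sum_{uv\in E}t(u,v)(x_u-x_v)^2,\qquad\mathcal N(x)=\sum_v2t(v)x_v^2 .
\]
If $x$ vanishes outside $S$, then by Cauchy--Schwarz the denominator in \eqref{eq:rayleigh} is at least $(1-\vol(S)/\vol(V))\,\mathcal N(x)$. Moreover, $2\theta d^2\le2t(v)\le d^2$ for every $v$. So it suffices to find $x\ne0$, supported on $o(n)$ vertices, with $\mathcal E(x)\le(\Psi(\theta)+o(1))\,\mathcal N(x)$.

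\medskip\noindent\underline{The range $\theta\le1/4$.} For any $S$ we have $t(S:\bar S)=\vol(S)-\sum_{e\subseteq S}t(e)$. An edge $e$ lies inside exactly $t(e)$ of the sets $N(v)$. Hence
\[
\sum_v\sum_{e\subseteq N(v)}t(e)=\sum_et(e)^2\ge2\theta d\sum_et(e)=2\theta\sum_v\vol(N(v)).
\]
So $\phi_3(N(v))\le1-2\theta$ for some $v$, and we take $x$ to be the indicator of $N(v)$.

\medskip
From now on $1/4<\theta\le3/10$. We set
\[
\kappa=2\theta,\qquad\delta=1-\kappa,\qquad\mu=1-2\delta,\qquad q_0=\frac\mu\delta\in(0,\tfrac12],\qquad R_0=2+q_0+\frac{q_0}{1+q_0}.
\]
Then $1/\delta=2+q_0$ and $R_0=(1-2\delta^2)/(\kappa\delta)$. Therefore
\begin{equation}\label{eq:psi}
\Psi(\theta)=(1-\sqrt{q_0})^2/R_0 .
\end{equation}

\medskip\noindent\underline{Breadth-first layers.} Fix a root. Let $V_i$ be the set of vertices at distance $i$ from it, and let $n_i=|V_i|$. For $v\in V_i$, let $N^-(v)$, $N^0(v)$ and $N^+(v)$ be its sets of neighbors in $V_{i-1}$, $V_i$ and $V_{i+1}$. Put $\beta(v)=|N^-(v)|/d-\mu$.

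Let $i\ge1$ and $u\in V_i$. A parent of $u$ has no neighbor in $N^+(u)$, so $|N^+(u)|\le\delta d$. If $v\in N^+(u)$, then $u$ and $v$ have at least $\kappa d$ common neighbors, all in $N^-(v)\cup N^+(u)$. As $\kappa-\mu=\delta$, this gives
\begin{equation}\label{eq:children}
|N^+(u)\cap N(v)|\ge(\delta-\beta(v))d\qquad\text{and}\qquad|N^+(u)\setminus N(v)|\le\beta(v)d .
\end{equation}
In particular $\beta(v)\ge0$. Counting the edges between $V_i$ and $V_{i+1}$ in two ways,
\begin{equation}\label{eq:beta}
0\le\sum_{v\in V_{i+1}}\beta(v)\le\delta n_i-\mu n_{i+1}.
\end{equation}
So $n_{i+1}\le n_i/q_0$. Also, $n_i\ge\mu d$ whenever $V_{i+1}$ is nonempty.

\medskip\noindent\underline{Triangles in two consecutive layers.} Define three counts.
\begin{itemize}
\item $A_i$ is twice the number of triangles with one vertex in $V_i$ and two in $V_{i+1}$.
\item $C_i$ is twice the number of triangles with two vertices in $V_i$ and one in $V_{i+1}$.
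\item $I_i$ is six times the number of triangles inside $V_{i+1}$.
\end{itemize}
The edges of $H$ between the two layers have total weight $A_i+C_i$. We will prove that
\begin{equation}\label{eq:layer}
(A_i+C_i)(1-\sqrt q)^2\le\Psi(\theta)\,\big[A_i+2C_i+q\,(2A_i+C_i+I_i)\big]
\end{equation}
whenever $i\ge1$, $V_{i+1}\neq\emptyset$ and $n_i/n_{i+1}\le q\le1$. Put $\Delta=q-q_0\ge0$. By \eqref{eq:beta},
\[
\sum_{v\in V_{i+1}}\beta(v)\le\delta n_i\Delta/q .
\]
Let $a$, $c$ and $f$ be $A_i$, $C_i$ and $qI_i$ divided by $n_i\delta^2d^2$. We claim that
\begin{equation}\label{eq:acf}
a\le1,\qquad c\le q_0+(2+q_0)\Delta/q,\qquad f\ge1-4\Delta .
\end{equation}

The first bound follows from $A_i\le\sum_{u\in V_i}|N^+(u)|^2$. For the second, $|N^-(v)|\le d$ gives
\[
C_i\le\sum_{v\in V_{i+1}}|N^-(v)|^2\le\sum_{v\in V_{i+1}}\big(\mu d\,|N^-(v)|+\beta(v)d^2\big)\le n_id^2(\mu\delta+\delta\Delta/q).
\]
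For the third, take $v\in V_{i+1}$, choose a parent $u$, and let $X=N^+(u)\cap N(v)\subseteq N^0(v)$. By \eqref{eq:children}, $|X|^2\ge(\delta^2-2\delta\beta(v))d^2$, and each $y\in X$ is adjacent to all but at most $\beta(y)d$ elements of $X$. So the number of ordered adjacent pairs in $N^0(v)$ is at least
\[
(\delta^2-2\delta\beta(v))d^2-d\sum_{y\in N^0(v)}\beta(y).
\]
Sum this over $v\in V_{i+1}$. Each $y$ occurs $|N^0(y)|\le(1-\mu)d=2\delta d$ times. Hence
\[
I_i\ge\delta^2d^2n_{i+1}-4\delta d^2\sum_{v\in V_{i+1}}\beta(v)\ge n_i\delta^2d^2(1-4\Delta)/q,
\]
which completes \eqref{eq:acf}.

\medskip\noindent\underline{Proof of \eqref{eq:layer}.} Every edge lies in a triangle, so $a+c>0$. Define
\[
R=\frac{a+2c+q(2a+c)+f}{a+c}=2+q+\frac{f-a(1-q)}{a+c},\qquad r=\frac{1-\sqrt q}{1-\sqrt{q_0}}\in[0,1].
\]
By \eqref{eq:psi}, inequality \eqref{eq:layer} says that $R\ge r^2R_0$. The first expression for $R$ gives $R\ge1+2q\ge R_0/2$. This settles the case $r^2\le1/2$.

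Suppose that $r^2>1/2$. The last fraction in the second expression for $R$ is nonincreasing in $a$, because $f,c\ge0$ and $q\le1$. So by \eqref{eq:acf} it is at least
\[
\frac{q_0-3\Delta}{1+c}\ \ge\ \frac{q_0}{1+c}-3\Delta\ \ge\ \frac{q_0}{1+q_0}-\frac{q_0(c-q_0)}{(1+q_0)^2}-3\Delta\ \ge\ \frac{q_0}{1+q_0}-5\Delta .
\]
The middle step uses the convexity of $1/(1+c)$, and the last uses $q_0\le q$ and $2+q_0\le2(1+q_0)^2$. Thus $R\ge R_0-4\Delta$. Write $\rho=\sqrt{q_0}$, so that $\sqrt q=\rho+(1-r)(1-\rho)$. Since $r>0.7$,
\[
\Delta=(1-r)\big[2\rho(1-\rho)+(1-r)(1-\rho)^2\big]\le0.8\,(1-r).
\]
Therefore $4\Delta\le3.2(1-r)\le2(1-r^2)\le R_0(1-r^2)$. This gives $R\ge r^2R_0$, as required.

\medskip\noindent\underline{The test function.} Let $J\to\infty$ so slowly that $Jdq_0^{-J}=o(n)$. Then $V_0\cup\dots\cup V_J$ has $o(n)$ vertices, and $V_{J+1}$ is nonempty. Put $M_i=\max(n_1,\dots,n_i)$ and $\xi_i=M_i^{-1/2}$. Let $x$ equal $\xi_i$ on $V_i$ for $1\le i\le J$, equal $\xi_1$ at the root, and vanish elsewhere. For $1\le i<J$ we have
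\[
(A_i+C_i)(\xi_i-\xi_{i+1})^2\le\Psi(\theta)\big[(A_i+2C_i)\xi_i^2+(2A_i+C_i+I_i)\xi_{i+1}^2\big].
\]
This is trivial if $M_{i+1}=M_i$. Otherwise $M_{i+1}=n_{i+1}$, and it follows from \eqref{eq:layer} with $q=M_i/n_{i+1}$.

The bracket is the contribution to $\mathcal N(x)$ of the triangles counted by $A_i$, $C_i$ and $I_i$. No triangle is counted for two values of $i$. The edges between $V_J$ and $V_{J+1}$ contribute at most $n_Jd^2\xi_J^2\le d^2$ to $\mathcal E(x)$. Summing, we get
\[
\mathcal E(x)\le\Psi(\theta)\,\mathcal N(x)+d^2 .
\]
Finally, let $s$ be the number of indices $1\le i\le J$ with $n_i=M_i$. The sequence $M_i$ starts at $d$ and increases only at such indices, each time by a factor of at most $1/q_0$. So $M_J\le dq_0^{-s}$, and
\[
\frac{\mathcal N(x)}{\kappa d^2}\ge\sum_{i=1}^J\frac{n_i}{M_i}\ge\max\big(s,\ J\mu q_0^{\,s}\big).
\]
The right side tends to infinity with $J$, whatever the value of $s$. Hence $d^2=o(\mathcal N(x))$, which completes the proof. \done

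\section{Conclusion}

In a sparse regular graph, a lower bound on the number of triangles per edge forces a cut of vanishing triangle conductance once it reaches three fifths of the degree. No smaller fixed fraction does so. Just below this point, the triangle random walk can still have a spectral gap of about $0.03$. At this point and beyond, each component is coarsely a path or a cycle.

Three questions remain open. First, we have not determined $\Lambda(\theta)$ between the points listed in Theorem~\ref{thm:gap}. The branching number in our constructions is an integer, so there may be a further jump at each $\theta=k/(4k-2)$. Second, we do not know the right dependence on $\eta$ in Theorem~\ref{thm:robust}. Third, one can ask for the corresponding threshold when edges are weighted by the number of copies of a larger clique that contain them.

\end{document}
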